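# Deterministic finite differences in equilibrium seeking: a sharp threshold for exponential excitation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a deterministic algorithm can locate the equilibrium of an $n$-player game from polynomially many exact cost values. Actions are scalar, and the costs need not be convex. The pseudo-gradient is bounded, with no known modulus of continuity. It is monotone, with a stability margin, in an unknown inner product whose matrix is within $s$ of the identity.

The threshold is $s=1/\sqrt n$. For fixed $\gamma\in(0,1]$ and large $n$, polynomially many evaluations suffice if $s\le(1-\gamma)/\sqrt n$. If $s\ge(1+\gamma)/\sqrt n$ and the margin is a small constant, every deterministic algorithm needs exponentially many. Randomized finite differences need only polynomially many for every fixed $s<1$. For set-valued maps probed along arbitrary vectors, with arbitrary selections and small $s$ and margin, we identify the leading term of the exponent.

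## 1 Introduction

### 1.1 Background

Many extremum seeking algorithms start from an asymptotically stable flow and replace its derivatives by finite differences. Teel [18] justified this step for nonsmooth minimization. He treated a difference quotient as the inner product of a probing vector with an unspecified generalized gradient, and introduced generalized persistency of excitation (GPE) to keep these inner products from all vanishing. He showed that GPE is necessary for his differential inclusion. He left open whether it is necessary for actual finite differences, which make one particular selection.

Behind that question lies a quantitative one. Random probing, as in [17], is cheap in high dimension. Can deterministic probing be made cheap too, if it may react to past measurements? Deterministic dithers are used both for nonsmooth objectives [19] and for games [4], and random ones for monotone games [2].

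For minimization, the answer is known at two extremes.

- A convex function can be minimized deterministically from polynomially many values [10, 15]. A nearly matching lower bound is in [5].
- Finding Goldstein stationary points of nonconvex Lipschitz functions takes exponentially many deterministic queries [3, 6], although randomized methods are polynomial. The construction in [6] pinches the function near each query point, which convexity forbids.

We consider flows that are nonexpansive in a quadratic metric and converge to one equilibrium. This is a version of the Demidovich condition [13]. As is usual in a Lyapunov analysis, the metric appears in the proof and is not given to the algorithm.

### 1.2 Contribution

Our main result, Theorem 1, concerns games with scalar actions and a bounded pseudo-gradient. The costs need not be convex, and no smoothness constant is known. Suppose the matrix of the metric is within $s$ of the identity and the stability margin is a small constant. Then the deterministic complexity jumps from polynomial to exponential as $s\sqrt n$ crosses $1$.

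The lower bound uses exact values of smooth costs, so there is no noise and no adversarial selection. It covers all adaptive algorithms. The hard flows are convex gradient flows in a metric of condition number $1+O(n^{-1/2})$. Exact derivatives, randomization and knowledge of the metric each restore polynomial complexity.

Theorem 2 treats the measurement model of [18], with arbitrary probing vectors and arbitrary selections from a set-valued map. For small $s$ and margin, the complexity is $\exp(\frac12ns^2(1+O(s)))$ up to polynomial factors. So in this setting, once $s$ is fixed, no feedback law avoids exponentially rich excitation. We know of no earlier version of either theorem.

Answering zero to every query is a standard device; see [6]. The new step is to make those answers compatible with monotonicity. We use optimal transport to build a convex function with large subdifferentials along every segment that the algorithm examines.

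Section 2 gives definitions. Section 3 states the theorems and reduces the upper bounds to an estimation problem, which Section 4 solves. Section 5 proves the lower bounds.

## 2 Definitions

We write $\mathcal B$ for the closed Euclidean unit ball, $\mathcal Q:=[-1,1]^n$, $\|\cdot\|$ for the operator norm, and $h_A(z):=\max_{g\in A}\langle g,z\rangle$. The letters $c,C,C_1$ denote positive absolute constants.

A set-valued map $F$ satisfies the **basic conditions** if it is upper semicontinuous with nonempty, compact, convex values. A **$\theta$-estimate** of $F$ at $x$ is an element of $F(x+\theta\mathcal B)+\theta\mathcal B$.

A **game** consists of continuously differentiable costs $J_1,\dots,J_n:\mathbb R^n\to\mathbb R$. Its **pseudo-gradient** $F$ has components $F_i:=\partial J_i/\partial x_i$. An **evaluation** at $x$ returns the exact values $J_1(x),\dots,J_n(x)$.

A **probe** of a set-valued map is a pair $(x,v)$. Its **reading** is $\langle v,\xi\rangle$ for an arbitrary $\xi\in F(x)$, which may change from probe to probe.

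A **deterministic algorithm** chooses each evaluation or probe, and then its output, as an arbitrary function of the earlier answers. An algorithm that uses probes must succeed for all admissible readings.

## 3 Inclusion results related to equilibrium seeking

The algorithm knows $n$, an accuracy $\varepsilon\in(0,1)$, and numbers $s\in[0,1)$ and $\mu\in(0,1]$ for which the following holds.

**Assumption 1** *The map $F$ satisfies the basic conditions on $\mathbb R^n$ and takes its values in $\mathcal Q$. There exist $x^*\in\mathcal Q$ and a symmetric matrix $P$ with $\|P-I\|\le s$ such that, for all $x,x'$ and all $\xi\in F(x)$, $\xi'\in F(x')$,*

$$\langle P(\xi-\xi'),x-x'\rangle\ge0, \tag{1}$$

$$\langle P\xi,x-x^*\rangle\ge\mu\min\{1,|x-x^*|^2\}. \tag{2}$$

The function $V(x):=\langle P(x-x^*),x-x^*\rangle$ shows that $x^*$ is globally asymptotically stable for $\dot x\in-F(x)$. After scaling, a metric of condition number $\kappa$ has $s=(\kappa-1)/(\kappa+1)$. An algorithm **succeeds** if its output is within $\varepsilon$ of $x^*$.

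**Theorem 1** *Let $\gamma\in(0,1]$ and $n\ge n_0(\gamma)$. Consider games whose pseudo-gradient satisfies Assumption 1.*

1. *If $s\le(1-\gamma)/\sqrt n$, a deterministic algorithm succeeds with a number of evaluations polynomial in $n,1/\gamma,1/\mu,1/\varepsilon$.*
2. *Let $s\ge(1+\gamma)/\sqrt n$ and $\mu\le\gamma/100$. For every deterministic algorithm making at most $\exp(c\gamma^2n)$ evaluations, there is a game on which the output differs from $x^*$ by at least $1/2$ in at least $n/6$ coordinates. Its costs are $C^\infty$, and $x^*$ is a strict Nash equilibrium when actions are confined to $[-1,1]$.*
3. *For every $s<1$, a randomized algorithm succeeds with probability at least $0.99$ with a number of evaluations polynomial in $n,1/\mu,1/\varepsilon,1/(1-s)$. A deterministic algorithm that is given $P$ always succeeds within such a bound.*

**Theorem 2** *Let $n\ge2$, $0<s\le1/5$ and $\mu\le s^2$. Consider probes of maps satisfying Assumption 1.*

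1. *A deterministic algorithm succeeds with at most $\exp(\frac12(1+Cs)ns^2)\cdot\mathrm{poly}(n,1/\mu,1/\varepsilon)$ probes.*
2. *Let $1\le N\le\frac18\exp(\frac12(1-Cs)ns^2)$. For any $N$ probes and any $x^*\in\mathcal Q$, there is a map with equilibrium $x^*$ for which every probe can read zero. Hence every deterministic algorithm with $N$ probes has worst-case error at least $\sqrt n$.*
3. *A randomized algorithm succeeds almost surely with $\mathrm{poly}(n,1/\mu,1/\varepsilon)$ probes.*

All the upper bounds use the same Euler iteration.

**Lemma 1** *Let Assumption 1 hold. Put $\varepsilon_1:=\varepsilon\sqrt{1-s}$, $m:=\mu\varepsilon_1^2/16$ and $\theta:=m/(8\sqrt n)$. Let*

$$x_0=0,\qquad x_{k+1}=x_k-\frac m{4n}a_k,$$

*where $a_k$ is a $\theta$-estimate of $F$ at $x_k$, projected onto $\mathcal Q$. Then $|x_K-x^*|\le\varepsilon$ for $K:=\lceil16n^2/m^2\rceil$.*

**Proof.** Projection onto $\mathcal Q$ preserves $\theta$-estimates. So $|a_k-\xi|\le\theta$ for some $\xi\in F(x')$ with $|x'-x_k|\le\theta$.

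Suppose $\varepsilon_1^2/4\le V(x_k)\le2n$. Then $|x'-x^*|\ge\varepsilon_1/4$, and both $|P\xi|$ and $|P(x_k-x^*)|$ are at most $2\sqrt n$. By (2),

$$\langle Pa_k,x_k-x^*\rangle\ge m-4\sqrt n\,\theta=m/2.$$

Since $\langle Pa_k,a_k\rangle\le2n$, this gives $V(x_{k+1})\le V(x_k)-m^2/(8n)$.

If instead $V(x_k)<\varepsilon_1^2/4$, the step is short enough that $V(x_{k+1})\le\varepsilon_1^2$. As $V(x_0)\le2n$, the set $\{V\le\varepsilon_1^2\}$ is reached within $K$ steps and is never left. It lies in $x^*+\varepsilon\mathcal B$. ■

## 4 Estimation by finite differences

### 4.1 A preliminary result

We shrink a ball until $F$ is almost constant on it. Treating directions at successively finer scales is related to lexicographic differentiation [11].

**Lemma 2** *Let Assumption 1 hold. Let $U=x+r\mathcal B$ satisfy $\operatorname{diam}F(U)\le D$. Let $|u|=1$ and $|v|\le2$, and let $M$ be a power of two. With $2+\log_2M$ probes along $v$, and without knowing $P$, one can find a ball $U'\subset U$ such that*

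$$|\langle P(\xi-\xi'),u\rangle|\le D\left(|Pu-v|+\frac4M\right)\qquad\forall\,\xi,\xi'\in F(U'). \tag{3}$$

*For a game, if $v$ is a multiple of a coordinate vector, two evaluations can replace each probe.*

**Proof.** Put $h:=r/(2M+1)$, $r':=h/(4M)$ and $z_k:=x+2khu$ for $0\le k\le M$. We need only readings

$$y_k=\langle v,\xi_k\rangle,\qquad \xi_k\in F(z_k+r'\mathcal B).$$

For a game, a difference quotient of width $r'$ supplies such a reading, by the mean value theorem. All the balls $z_k+r'\mathcal B$ lie in $U$, so $y_M-y_0\le2D$. Bisect the index range, always keeping the half with the smaller increment. This finds $k$ with $y_{k+1}-y_k\le2D/M$.

Let $U':=z_k+hu+r'\mathcal B$. Every displacement from $U'$ to $z_{k+1}+r'\mathcal B$ has the form $hu+w$ with $|w|\le2r'$. The same holds from $z_k+r'\mathcal B$ to $U'$. By (1) and $\|P\|\le2$, for $\xi,\xi'\in F(U')$,

$$\langle P(\xi_{k+1}-\xi),u\rangle\ge-\frac DM,\qquad \langle P(\xi'-\xi_k),u\rangle\ge-\frac DM.$$

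Therefore

$$\langle P(\xi-\xi'),u\rangle\le\langle\xi_{k+1}-\xi_k,Pu\rangle+\frac{2D}M\le D|Pu-v|+\frac{4D}M.$$

Exchanging $\xi$ and $\xi'$ gives (3). ■

### 4.2 Deterministic algorithms

**Estimation algorithm:** Start with $U=x+\theta\mathcal B$ and $D=2\sqrt n$. A *sweep* applies Lemma 2 to each pair $(u,v)$ in a fixed list, replacing $U$ by $U'$ each time, and then updates $D$. The balls are nested, so at the end of a sweep (3) holds for every pair. Once $D\le\theta/\sqrt n$, read each of the $n$ coordinates of $F$ somewhere in $U$. These readings form a $\theta$-estimate.

**Proof of Theorem 1, part 1.** Use $u=v=e_i$ for $i=1,\dots,n$, and $M\ge16\sqrt n/\gamma$. For large $n$ we have $s\le\gamma/4$. By (3), a sweep reduces the diameter bound to

$$\frac{\sqrt n\,(s+4/M)}{1-s}\,D\le\frac{1-3\gamma/4}{1-\gamma/4}\,D\le\left(1-\frac\gamma2\right)D.$$

An estimate therefore costs $O(n\gamma^{-1}\log(n/\gamma)\log(n/\theta))$ evaluations. Apply Lemma 1. ■

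**Proof of Theorem 2, part 1.** Put $\tau:=s(1+s)/(1-s)^2\le3/8$. There is a set $\mathcal U$ of at most $Cn^2(1-\tau^2)^{-n/2}$ unit vectors such that $\max_{u\in\mathcal U}\langle z,u\rangle\ge\tau|z|$ for all $z$. Indeed, the spherical cap $\{u_1\ge\tau+1/n\}$ has measure at least $cn^{-1/2}(1-\tau^2)^{n/2}$. So random vectors work, by a union bound over a $1/n$-net of size at most $(3n)^n$.

Use $u=v\in\mathcal U$ and $M\ge4/s^2$. A sweep reduces the diameter bound to

$$\frac{s+s^2}{\tau(1-s)}\,D=(1-s)D.$$

Since $1/s\le\mu^{-1/2}$, polynomially many sweeps suffice. Finally, $(1-\tau^2)^{-n/2}\le\exp(\frac12(1+Cs)ns^2)$. Apply Lemma 1. ■

### 4.3 Known metric or random perturbations

**Proof of part 3 of both theorems.** If $P$ is known, use $u=P^{-1}e_i/|P^{-1}e_i|$ and $v=Pu$ for each $i$. Then $v$ is a multiple of $e_i$ with $1-s\le|v|\le2$. By (3), one sweep leaves each coordinate of $F$ with oscillation at most $4D/(M(1-s))$. A polynomially large $M$ gives a $\theta$-estimate.

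For the randomized algorithm in Theorem 1 we adapt the random shift of [7]. The map $G:=PF$ is monotone and satisfies $|G|\le2\sqrt n$. Choose $z$ uniformly in $x+\rho\mathcal Q$, where $\rho:=\theta/\sqrt n$. For any $h,\delta>0$, monotonicity bounds the oscillation of $G_i$ on $z+\delta\mathcal B$ by

$$G_i(z+he_i)-G_i(z-he_i)+8\sqrt n\,\delta/h.$$

The function $G_i$ is nondecreasing in $z_i$. Integrating in $z_i$ shows that the first difference has mean at most $4\sqrt n\,h/\rho$. Take $h=\sqrt{\delta\rho}$ and sum over $i$. The quotients $a_i:=(J_i(z+\delta e_i)-J_i(z))/\delta$ then satisfy

$$\mathbb E|a-F(z)|\le\sqrt n\;\mathbb E\operatorname{diam}F(z+\delta\mathcal B)\le\frac{12n^2}{1-s}\sqrt{\frac\delta\rho}.$$

Choose $\delta$ so that the right side is $\theta/(100K)$. By Markov's inequality, all $K$ estimates in Lemma 1 are valid with probability at least $0.99$. Each costs $n+1$ evaluations.

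For Theorem 2, the monotone map $PF$ is single-valued almost everywhere [20]. So $n$ coordinate probes at a uniform point of $x+\theta\mathcal B$ give a $\theta$-estimate almost surely. ■

## 5 On the necessity of exponential excitation

### 5.1 Convex functions with large subdifferentials

The following is the existence theorem of semi-discrete optimal transport (cf. [1]). We prove the form we need.

**Lemma 3** *Let $\nu$ be a probability measure with compact support $\mathcal K\subset\mathbb R^n$. Let $p_0,\dots,p_T$ be points, not necessarily distinct, with positive weights $w_t$ summing to one. There is a convex $\phi:\mathbb R^n\to\mathbb R$, with $\phi(p_0)=0$ and all subgradients in $\operatorname{co}\mathcal K$, such that $\nu(\partial\phi(p_t))\ge w_t$ for every $t$.*

**Proof.** For $y\in\mathbb R^{T+1}$ define

$$\psi_y(g):=\max_t\{\langle g,p_t\rangle-y_t\},\qquad \Gamma(y):=\int\psi_y\,d\nu+\sum_tw_ty_t.$$

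The continuous function $\Gamma$ is unchanged when one constant is added to every $y_t$. Up to an additive constant, it is at least $(\min_tw_t)(\max_ty_t-\min_ty_t)$. So it has a minimizer $y$ with $y_0=0$.

Let $A_t$ be the set of $g\in\mathcal K$ at which index $t$ attains the maximum in $\psi_y$. The one-sided derivative of $\Gamma$ in the direction of decreasing $y_t$ is $\nu(A_t)-w_t$. Hence $\nu(A_t)\ge w_t$.

Set $\phi(x):=\max_{g\in\mathcal K}\{\langle g,x\rangle-\psi_y(g)\}$. Then $\phi(p_t)\le y_t$, while $\phi(x)\ge y_t+\langle g,x-p_t\rangle$ for $g\in A_t$. Thus $\phi(p_t)=y_t$ and $A_t\subset\partial\phi(p_t)$. ■

### 5.2 Exact finite differences

We use two classical facts.

- For each prime $q\equiv1\pmod4$ there is a symmetric matrix $W$ of order $q+1$ with zero diagonal, off-diagonal entries $\pm1$, and $W^2=qI$ [12].
- Suppose a function of $q$ independent signs changes by at most $1$ when one sign changes. Then it exceeds its mean by $t$ or more with probability at most $e^{-2t^2/q}$, and the same bound holds below the mean [8].

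**Proposition 1** *Let $n=q+1$ with $q$ as above. Let $\gamma\in(0,1]$, $s=(1+\gamma)/\sqrt q$ and $\mu=\gamma/50$. Let $\hat x\in\mathbb R^n$, and let $X\subset\mathbb R^n$ have $N\ge1$ points, where*

$$16nN\le\exp(\gamma^2q/3200). \tag{4}$$

*There is a $C^\infty$ game satisfying Assumption 1 whose costs all vanish on $X$. Its equilibrium $x^*$ differs from $\hat x$ by at least $1/2$ in at least $n/4$ coordinates, and is a strict Nash equilibrium for actions in $[-1,1]$.*

**Proof.** Put $\beta:=\gamma/40$. Note that (4) forces $q>8000$.

*Step 1: segments and equilibrium.* On each line parallel to a coordinate axis, join consecutive points of $X$. This gives $L\le nN$ segments, any two of which share at most one point. If there are none, add one axis-parallel segment ending at a point of $X$. Write $e_{i(S)}$ for the direction of a segment $S$ and $|S|$ for its length. We will make $F_{i(S)}$ have mean zero on every $S$.

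Draw $x^*$ uniformly from $\{\pm\frac12\}^n$. Any fixed point differs from $x^*$ by at least $1/2$ in at least $n/4$ coordinates, except with probability at most $e^{-n/8}$. Fix $x^*$ so that this holds for $\hat x$ and for all points of $X$. Every point of every segment is then at distance at least $\frac12\sqrt{n/4-1}\ge12$ from $x^*$.

Now choose three parameters, which depend only on this geometry.

- Take $\eta\in(0,1/9]$ with $2\eta|x-x^*|\le\beta$ on all segments.
- Call a point of $S$ *regular* if its distance from every other segment is at least $\rho$. Take $\rho>0$ so small that regular points fill at least a fraction $1-\beta$ of each segment.
- Take an integer $M$ with $2|S|/M<\min\{1,\eta\rho^2\}$ for every $S$.

Divide each segment into $M$ equal parts, and call their midpoints its *nodes*. A point that is a node of two segments is counted once for each.

*Step 2: a nonsmooth convex function.* Let $\nu_1$ be uniform on $\{t:1-\beta\le|t|\le1\}$, and let $\nu:=\nu_1^{\otimes n}$. Apply Lemma 3 with weight $15/16$ at $p_0=x^*$ and weight $1/(16LM)$ at each node. The resulting $\phi$ has all its subgradients in $\mathcal Q$.

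For a unit vector $z$ and $g$ with law $\nu$, the variable $Y=\langle g,z\rangle$ is symmetric. It satisfies $\mathbb EY^2\ge1/4$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$. The Paley–Zygmund inequality gives $\nu\{Y\ge1/4\}\ge3/32>1/16$, so this event meets $\partial\phi(x^*)$. Hence $\phi(x)\ge|x-x^*|/4$ for all $x$. Defining $Z:=\{x^*+te_i:|t|\le3/2,\ 1\le i\le n\}$, we have

$$\phi\ge3\ \text{ on every segment},\qquad \phi\le3/2\ \text{ on }Z. \tag{5}$$

*Step 3: the subdifferentials contain many sign patterns.* Fix $S$ and let $i=i(S)$. For a node $p$ of $S$, let $\Delta_p$ be the $\nu_1$-measure of the interval $\{g_i:g\in\partial\phi(p)\}$. By monotonicity of $\partial\phi$, these intervals overlap at most in endpoints. So $\sum_p\Delta_p\le1$.

Let $B_p\subset\{\pm1\}^q$ consist of the patterns $(\operatorname{sign}g_l)_{l\ne i}$ of the vectors $g\in\partial\phi(p)\cap\operatorname{supp}\nu$. Let $b_p:=2^{-q}|B_p|$. Since $\nu$ is a product measure, $\Delta_pb_p\ge1/(16LM)$. By concavity of the logarithm,

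$$\frac1M\sum_p\log\frac1{b_p}\le\log(16L). \tag{6}$$

The right side does not depend on $M$.

Let $d_p(w)$ be the Hamming distance from $w\in\{\pm1\}^q$ to $B_p$, and let $d_S:=\frac1M\sum_pd_p$. For uniform $w$, we have $d_p=0$ with probability $b_p$. The lower tail bound therefore gives $\mathbb Ed_p\le\sqrt{(q/2)\log(1/b_p)}$. By (6) and concavity of the square root, $\mathbb Ed_S\le\sqrt{(q/2)\log(16L)}$. The upper tail bound and (4) now give

$$d_S(w)\le\sqrt{2q\log(16L)}\le\beta q \tag{7}$$

with probability at least $1-1/(16L)$.

*Step 4: the metric.* Draw independent uniform signs $\sigma_1,\dots,\sigma_n$. For each $i$, the vector $w^{i}:=(\sigma_i\sigma_lW_{il})_{l\ne i}$ is uniform on $\{\pm1\}^q$. By a union bound, we can fix the signs so that (7) holds at both $w^{i(S)}$ and $-w^{i(S)}$ for every $S$. Define

$$R:=q^{-1/2}\operatorname{diag}(\sigma)\,W\operatorname{diag}(\sigma),\qquad H:=I+sR,\qquad P:=I-sR.$$

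The matrix $R$ is symmetric with $R^2=I$. So $\|P-I\|=s$ and $PH=(1-s^2)I$. Moreover,

$$(Hg)_i=g_i+\frac{1+\gamma}q\sum_{l\ne i}w^i_lg_l,\qquad |(Hg)_i|\le3\max_l|g_l|. \tag{8}$$

*Step 5: prescribing the sign of each mean.* Fix an arbitrary $\chi=(\chi_S)\in\{\pm1\}^L$. At each node $p$ of each segment $S$, with $i=i(S)$, choose $g_p\in\partial\phi(p)\cap\operatorname{supp}\nu$ whose pattern is nearest to $\chi_Sw^i$. Abbreviate $d_p=d_p(\chi_Sw^i)$. By (8),

$$\chi_S(Hg_p)_i\ge-1+(1+\gamma)\left(1-\beta-\frac{2d_p}q\right)\ge\gamma-2\beta-\frac{4d_p}q. \tag{9}$$

This is where $s\sqrt q>1$ is used.

We next turn these subgradients into gradients of a smooth function. Put

$$\Phi(x):=\phi(x)+\eta|x-x^*|^2,\qquad \ell_p(x):=\Phi(p)+\langle g_p+2\eta(p-x^*),x-p\rangle,$$

and let $f^0:=\max\{2,\max_p\ell_p\}$. All slopes lie in $(1+\beta)\mathcal Q$, and

$$\ell_p(x)\le\Phi(x)-\eta|x-p|^2. \tag{10}$$

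By (5), $\Phi\le7/4$ on $Z$. So $f^0=2$ on a neighborhood of $Z$.

Let $x$ be a regular point of $S$. The nearest node of $S$ gives $\ell_p(x)\ge\Phi(x)-2|S|/M$. By (5), (10) and the choice of $M$, this exceeds both $2$ and every piece belonging to another segment. Only pieces of $S$ are therefore active at $x$.

On $S$, these pieces support the strictly convex function $\Phi|_S$ at distinct nodes. So ties among them occur at finitely many points. Also, no piece is active beyond a neighboring node, so each is active on at most a fraction $2/M$ of $S$.

Thus, at all but finitely many regular points of $S$, the function $f^0$ agrees with a single $\ell_p$ on a neighborhood in $\mathbb R^n$. There, by (8) and (9),

$$\chi_S(H\nabla f^0)_i\ge\gamma-5\beta-4d_p/q.$$

Convolve $f^0$ with a smooth probability density supported in a ball about the origin, and let the radius tend to zero. The gradients stay in $(1+\beta)\mathcal Q$, so by (8) their images under $H$ have components bounded by $4$. They converge to $\nabla f^0$ at the points just described. The nonregular points fill at most a fraction $\beta$ of $S$ and cost at most $5\beta$ in the mean. By (7), the lower limit of the signed mean over $S$ is at least

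$$\gamma-5\beta-5\beta-\frac4q\cdot\frac2M\sum_pd_p\ge\gamma-18\beta>\frac\gamma2.$$

A small radius therefore gives a convex $C^\infty$ function $f_\chi$ that is constant near $Z$, has gradient in $(1+\beta)\mathcal Q$, and satisfies

$$\frac{\chi_S}{|S|}\int_S(H\nabla f_\chi)_{i(S)}\ge\frac\gamma2\qquad\text{for every }S. \tag{11}$$

*Step 6: making all means zero.* Let

$$\zeta(x):=\frac\gamma8\sum_l\sqrt{1+(x_l-x_l^*)^2}.$$

By (8), $|(H\nabla\zeta)_i|\le3\gamma/8$. By (11), the vector of the $L$ means of $(H\nabla(f_\chi+\zeta))_{i(S)}$ lies in the open orthant with signs $\chi$.

A finite set that meets every open orthant has the origin in its convex hull, because no linear functional is positive on all of it. So there is a convex combination $f_1$ of the functions $f_\chi$ such that

$$F:=\tfrac14H\nabla(f_1+\zeta)\quad\text{satisfies}\quad\int_SF_{i(S)}=0\ \text{ for every }S. \tag{12}$$

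*Step 7: the game.* By (8), $|F_i|\le\frac34(1+\beta+\gamma/8)<1$. The map $PF=\frac14(1-s^2)\nabla(f_1+\zeta)$ is monotone, which gives (1). Since $f_1$ is convex and $\nabla f_1(x^*)=0$, writing $z=x-x^*$ we have

$$\langle PF(x),z\rangle\ge\frac{(1-s^2)\gamma}{32}\,\frac{|z|^2}{\sqrt{1+|z|^2}}\ge\frac\gamma{50}\min\{1,|z|^2\}.$$

This is (2). Define

$$J_i(x):=\int_0^{x_i}F_i(t,x_{-i})\,dt+\pi_i(x_{-i}).$$

Here $x_{-i}$ lists the other coordinates. The polynomial $\pi_i$ is chosen so that $J_i$ vanishes at one point of $X$ on each line parallel to $e_i$ that meets $X$. By (12), $J_i$ then vanishes on all of $X$.

Finally, $f_1$ is constant near $Z$ and $H_{ii}=1$. So $F_i(x^*+te_i)=\gamma t/(32\sqrt{1+t^2})$ for $|t|\le3/2$. Every unilateral deviation within $[-1,1]$ therefore strictly raises the deviating player's cost. ■

**Proof of Theorem 1, part 2.** For large $n$, the prime number theorem in arithmetic progressions gives a prime $q\equiv1\pmod4$ with $(1-\gamma/4)n\le q<n$. Then $s\sqrt q\ge1+\gamma/2$.

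Give each player $i>q+1$ the cost $\sqrt{1+x_i^2}$. Run the algorithm, reporting these costs truthfully and reporting zero for the first $q+1$. Project its evaluation points and its output onto the first $q+1$ coordinates, obtaining $X$ and $\hat x$. We may assume that $X$ is nonempty.

For a small absolute $c$ and large $n$, condition (4) holds with $\gamma/2$ in place of $\gamma$. Proposition 1 then supplies the first $q+1$ costs. Extend $P$ by an identity block and $x^*$ by zeros. The combined game satisfies Assumption 1, since $t\mapsto\min\{1,t\}$ is subadditive. It reproduces every reported value, so the algorithm returns the same output. That output errs by at least $1/2$ in at least $(q+1)/4\ge n/6$ coordinates. ■

### 5.3 Arbitrary probing vectors

In [18], failure of GPE means that all prescribed probing vectors can read zero at a nonstationary point. We now obtain zero readings when the points are chosen freely too. We use two standard inequalities.

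- Urysohn's inequality [16]: for a convex body $A$, the mean of $h_A$ over the unit sphere is at least $(\operatorname{vol}A/\operatorname{vol}\mathcal B)^{1/n}$.
- Concentration on $SO(n)$ [9]: let $O$ be Haar distributed, $n\ge3$. A function of $O$ that is 1-Lipschitz in the Frobenius norm deviates from its mean by more than $t$ with probability at most $2e^{-cnt^2}$.

**Proof of Theorem 2, part 2.** Let the probes be $(p_t,v_t)$, $1\le t\le N$, where we may take $|v_t|=1$. The hypothesis forces $n\ge100$. Put $\tau:=\sqrt{2\log(8N)/n}$, so that $n^{-1/2}\le\tau\le s$.

Apply Lemma 3 with $\nu$ uniform on $\mathcal B$, weight $1/2$ at $p_0=x^*$, and weight $1/(2N)$ at each $p_t$. A closed convex set of $\nu$-measure at least $1/2$ contains the origin, so $x^*$ minimizes $\phi$.

The cap $\{g\in\mathcal B:\langle g,v_t\rangle\ge\tau\}$ lies in a ball of radius $\sqrt{1-\tau^2}$, so its measure is at most $1/(8N)$. Hence the convex set

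$$A_t:=\partial\phi(p_t)\cap\{g:|\langle g,v_t\rangle|\le\tau\}$$

has measure at least $1/(4N)$. By Urysohn's inequality, the spherical mean of $h_{A_t}$ is at least $1-\tau^2/2$.

Let $R:=OEO^T$, where $O$ is Haar distributed on $SO(n)$ and $E$ is diagonal with entries $\pm1$ and $|\operatorname{tr}E|\le1$. The law of $Rv_t$ is invariant under rotations that fix $v_t$. By concentration, $\mathbb E|\langle Rv_t,v_t\rangle|=O(n^{-1/2})$. A uniform unit vector has the same two properties, so the two can be coupled at mean distance $O(n^{-1/2})$.

The function $h_{A_t}$ is 1-Lipschitz, and $O\mapsto h_{A_t}(\pm Rv_t)$ is 2-Lipschitz. Concentration and a union bound therefore give one $R$ such that

$$h_{A_t}(\pm Rv_t)\ge1-C_1\tau\qquad\text{for all }t\text{ and both signs}.$$

Take $C\ge2(C_1+8)$. The hypothesis on $N$ then gives $\tau\le s-(C_1+8)s^2$. With $H:=I+sR$,

$$h_{A_t}(\pm Hv_t)\ge s(1-C_1\tau)-\tau\ge8s^2. \tag{13}$$

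Define

$$f(x):=\phi(x)+6\mu|x-x^*|,\qquad F:=\tfrac14H\,\partial f,\qquad P:=I-sR.$$

The map $F$ satisfies the basic conditions and takes its values in $\mathcal B\subset\mathcal Q$. Since $PF=\frac14(1-s^2)\partial f$, condition (1) holds. Condition (2) follows from $f(x)-f(x^*)\ge6\mu|x-x^*|$.

By (13), the interval $\{\langle Hv_t,g\rangle:g\in A_t\}$ contains $[-8s^2,8s^2]$. Adding to $g$ a subgradient of $6\mu|\cdot-x^*|$ shifts this interval by at most $6\mu(1+s)<8s^2$. So zero is an admissible reading for every probe.

For the last assertion, answer zero to every probe of the algorithm. Then choose $x^*$ to be a vertex of $\mathcal Q$ at distance at least $\sqrt n$ from its output. ■

## 6 Conclusion

An unknown quadratic Lyapunov function is enough for efficient equilibrium seeking by exact derivatives or by random finite differences. It is not enough for deterministic finite differences. For games satisfying Assumption 1 with a small constant margin, the number of evaluations passes from polynomial to exponential when the uncertainty in the metric crosses $1/\sqrt n$. Arbitrary probing vectors replace this jump by an exponent close to $ns^2/2$.

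Two restrictions remain. The deterministic algorithms use exact measurements at very small widths. The lower bound for games assumes no known modulus of continuity for the pseudo-gradient, and it does not cover costs required to be convex in each player's own action. We do not know the threshold under that requirement.

## References

[1] F. Aurenhammer, F. Hoffmann and B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 20 (1998) 61–76.

[2] M. Bravo, D. Leslie and P. Mertikopoulos. Bandit learning in concave N-person games. *NeurIPS*, 2018.

[3] Y. Ding and Y. Yuan. Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082, 2026.

[4] P. Frihauf, M. Krstić and T. Başar. Nash equilibrium seeking in noncooperative games. *IEEE Trans. Auto. Contr.*, 57 (2012) 1192–1207.

[5] P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.

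[6] G. Kornowski. The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837, 2026.

[7] Y.T. Lee, A. Sidford and S.S. Vempala. Efficient convex optimization with membership oracles. *COLT*, 2018. arXiv:1706.07357.

[8] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, Cambridge University Press, 1989, pp. 148–188.

[9] E.S. Meckes. *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press, 2019.

[10] A.S. Nemirovski and D.B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[11] Yu. Nesterov. Lexicographic differentiation of nonsmooth functions. *Math. Prog.*, 104 (2005) 669–700.

[12] R.E.A.C. Paley. On orthogonal matrices. *J. Math. and Phys.*, 12 (1933) 311–320.

[13] A. Pavlov, A. Pogromsky, N. van de Wouw and H. Nijmeijer. Convergent dynamics, a tribute to Boris Pavlovich Demidovich. *Systems Control Lett.*, 52 (2004) 257–261.

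[14] C.A. Rogers. Covering a sphere with spheres. *Mathematika*, 10 (1963) 157–164. (Source of the random covering argument in Section 4.2.)

[15] V.Yu. Protasov. Algorithms for approximate calculation of the minimum of a convex function from its values. *Math. Notes*, 59 (1996) 69–74.

[16] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory.* 2nd ed., Cambridge University Press, 2014.

[17] J.C. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Auto. Contr.*, 37 (1992) 332–341.

[18] A.R. Teel. Lyapunov methods in nonsmooth optimization, Part II: persistently exciting finite differences. *39th IEEE CDC*, Sydney, 2000.

[19] A. Williams. Multivariable extremum seeking for locally Lipschitz objectives. arXiv:2609.04401, 2026.

[20] E.H. Zarantonello. Dense single-valuedness of monotone operators. *Israel J. Math.*, 15 (1973) 158–166.
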